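# Coppice: pruning a Random Forest as a whole, at the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical price of pruning a Random Forest. The benchmark is the best forest obtained by pruning all trees jointly, to $k$ nodes per tree on average, with full knowledge of the distribution. We introduce Coppice, a polynomial-time algorithm that uses only the out-of-bag samples. For the square loss, arbitrary greedy splits and about $(n/k)^{1/3}$ trees or more, its generalization error exceeds the benchmark by order $(k/n)^{2/3}$. A matching lower bound holds for every estimator. The exponent lies strictly between those of model selection and convex aggregation, and it arises because trees that predict leaf means are nearly calibrated. We also show that aggregating the subtrees of each tree separately, as WildWood does, can improve the trees polynomially while making the forest polynomially worse.

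## 1 Introduction

The WildWood algorithm (WW) of Gaïffas, Merad and Yu (2021) replaces each tree of a Random Forest (RF; Breiman, 2001) by an exponentially weighted average of its subtrees. On its out-of-bag (`oob`) samples, such a tree is within $O(k/n)$ of any of its subtrees with $k$ nodes. The authors leave open what this implies for the forest, and what holds for the generalization error. They expect better trees to give a better forest. We address the forest and its generalization error directly, for the square loss.

Firstly, the expectation is false in general. We exhibit a distribution on which WW reduces the excess risk of a tree by a power of $n$, and increases that of the forest by a power of $n$ (Theorem 5). A guarantee for the forest should therefore compare it with the best *pruned forest*, in which the subtrees $T_1,\dots,T_M$ are chosen together.

Secondly, we prove such a guarantee. The output $\hat g$ of Coppice satisfies, with high probability and up to secondary terms,
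$$
R(\hat g)\le \min_{T_1,\dots,T_M}\Big\{R\Big(\frac1M\sum_{m}f_{m,T_m}\Big)+C\Big(\frac kn\Big)^{2/3}\Big\},\qquad k=\frac1M\sum_m|T_m|,
$$
where $R$ is the generalization error (Theorem 3). The leading constant is one, no data are set aside, and only boundedness of the labels is asked of the distribution. The remainder involves the size of one tree, although $M$ subtrees are chosen.

Finally, no estimator achieves a better rate (Theorem 4).

The exponent may be surprising, since joint pruning is a convex aggregation problem, for which the classical rate is $n^{-1/2}$. The explanation is as follows. If the trees have variance $V$ around their average, choosing the prunings costs $\sqrt{Vk/n}$. But an average of calibrated predictors is too close to zero, and multiplying it by $1+V$ gains $V^2$. The worst case of $\sqrt{Vk/n}-V^2$ is of order $(k/n)^{2/3}$. The same effect gives a new rate for convex aggregation of any calibrated dictionary (Proposition 1).

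**Related works.** Competing with the best pruning of one tree goes back to Willems et al. (1995) and Helmbold and Schapire (1997). Freund et al. (1997) give square-root regret against averages of fixed specialists, such as tree nodes. Kiran and Serra (2017) prune forests using `oob` samples. Nan et al. (2016) and Liu and Mazumder (2023) study joint pruning as an optimization problem. Joint and separate ridge fits on random trees are compared in *Refit or Average?* (arXiv:2612.48316). Arlot and Genuer (2014) show that purely random forests and their trees have different biases, and Klusowski and Tian (2021) compare greedy forests with additive models. We know of no earlier minimax result for joint pruning.

Convex aggregation of a large dictionary has rate $n^{-1/2}$ up to logarithms (Tsybakov, 2003; Lecué, 2013), also for affine estimators (Peng, 2026). Variance penalties, and remainders of the form $\sqrt{Vk/n}$, are due to Audibert (2004) for a fixed dictionary; see also Lecué and Rigollet (2014). Theorem 2 obtains such a remainder when the same samples train some trees and validate others. Evaluating a pair of trees on their common `oob` samples is an idea of Masegosa et al. (2020). Ranjan and Gneiting (2010) and Satopää and Ungar (2015) showed that averages of calibrated forecasts are underconfident, and the latter proposed to stretch them linearly. What is new here is that stretching changes the rate of aggregation.

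**Limitations.** We treat only the square loss. The penalty involves the confidence level and an absolute constant that we do not optimize. The lower bounds use forests that draw one feature per split. We report no experiments.

## 2 Coppice: joint aggregation of subtrees

We observe i.i.d. samples $(x_i,y_i)\in\mathbb R^d\times[-1,1]$, $i=1,\dots,n$, with law $P$. We write $Ph=\int h\,dP$, $\langle f,g\rangle=P(fg)$, $\|h\|^2=Ph^2$ and $R(g)=P(y-g(x))^2$. Throughout, $n\ge6$ and the forest has $M\ge8$ trees. The letters $c,C$ denote positive constants, absolute unless stated otherwise, that may change from line to line.

### 2.1 Random decision trees

The randomizations $\Pi_1,\dots,\Pi_M$ are i.i.d. and independent of the data. Each contains a bootstrap sample of $n$ indices, together with any other randomness used by the tree. Let $O_m$ be the set of `oob` indices of tree $m$. Each index belongs to $O_m$ with probability $q=(1-1/n)^n\ge1/3$. The other samples are in the bag (`itb`).

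The binary tree $\mathcal T_m$ has at most $2n$ nodes. A node $\mathbf v$ has a cell $C_{\mathbf v}$, a value $\hat y_{\mathbf v}\in[-1,1]$ and, unless it is a leaf, children $\mathbf v0$ and $\mathbf v1$. We assume that the tree and its values are functions of $\Pi_m$ and of the `itb` samples, as in a standard RF. We write $f_m$ for the prediction function of the fully grown tree.

### 2.2 Prunings and their mixtures

A *pruning* $\tau$ of $\mathcal T_m$ consists of a subtree $T$ rooted at the root, a mark "closed" or "open" on each leaf of $T$, and a stretch $s\in\{1,2\}$. For $x$ in the leaf $\mathbf v$ of $T$, it predicts
$$
f_{m,\tau}(x)=s\,\hat y_{\mathbf v}\ \text{ if $\mathbf v$ is closed},\qquad f_{m,\tau}(x)=s\,f_m(x)\ \text{ if $\mathbf v$ is open}.
$$
Its size $|\tau|$ is the number of nodes of $T$. A pruning is *plain* if $s=1$ and all leaves are closed. Plain prunings are the subtrees used by WW, and we write $f_{m,T}$ for them.

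A *mixture* $\rho=(\rho_1,\dots,\rho_M)$ consists of a distribution on the prunings of each tree. Let $\mathbb E_\rho$ denote expectation when $m$ is uniform, $\tau\sim\rho_m$ and $f=f_{m,\tau}$. The forest, size and variance of $\rho$ are
$$
F_\rho=\mathbb E_\rho f,\qquad k(\rho)=\mathbb E_\rho|\tau|,\qquad V(\rho)=\mathbb E_\rho\|f-F_\rho\|^2 .
$$
Every pruned forest, and every exponentially weighted average of subtrees within the trees, is a mixture of plain prunings.

### 2.3 Prediction function

Put $\omega_{im}=\mathbf 1_{i\in O_m}/q$. The `oob` estimates of $R(F_\rho)$ and $V(\rho)$ are
$$
\hat R(\rho)=\frac1n\sum_i\Big(\mathbb E_\rho\big[\omega_{im}(y_i-f(x_i))\big]\Big)^2,\qquad
\hat V(\rho)=\frac1{2n}\sum_i\mathbb E_{\rho\otimes\rho}\big[\omega_{im}\omega_{im'}(f(x_i)-f'(x_i))^2\big],
$$
where $(m,f)$ and $(m',f')$ are independent draws. Fix $A\ge1$, a confidence level $\delta\in(0,1)$ and a tolerance $\zeta\in(0,1]$. Define
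$$
L=\log\frac{\log n}{\delta},\qquad a(\rho)=A\,\frac{k(\rho)+L}{n},\qquad
\mathrm{pen}(\rho)=\min_{\nu\in\{1,\frac12,\frac14,\dots\}}\Big\{\nu\hat V(\rho)+\frac{a(\rho)}\nu\Big\}.
$$
Coppice returns $\hat g=F_{\hat\rho}$, where
$$
\hat R(\hat\rho)+\mathrm{pen}(\hat\rho)\le\inf_\rho\big\{\hat R(\rho)+\mathrm{pen}(\rho)\big\}+\zeta. \tag{1}
$$
There are exponentially many prunings, but (1) can be solved by repeated bottom-up passes through the trees.

**Theorem 1.** *Given the leaf of each sample in each tree, Algorithm 1 solves (1) in $O(\zeta^{-1}Mn\log n)$ arithmetic operations. The output is the original forest with new leaf values, so prediction costs the same as in a standard RF.*

**Algorithm 1.** Let $\bar\omega_i=\frac1M\sum_m\omega_{im}$. For each dyadic $\nu\in(\frac1{9\sqrt n},1]$, start from closed roots and repeat the following for $j=0,\dots,\lceil576/\zeta\rceil$.

1. Compute $u_i=\mathbb E_\rho[\omega_{im}f(x_i)]$ and put $\psi_i(z)=q^{-1}\big[2\big((1-\nu)u_i-\bar\omega_iy_i\big)z+\nu\bar\omega_iz^2\big]$.
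2. For each $m$ and $s\in\{1,2\}$, compute from the leaves to the root
$$
H_{\mathbf v}=\frac A\nu+\min\Big\{\sum_i\psi_i(s\hat y_{\mathbf v}),\ \sum_i\psi_i(sf_m(x_i)),\ H_{\mathbf v0}+H_{\mathbf v1}\Big\}.
$$
The sums run over $i\in O_m$ with $x_i\in C_{\mathbf v}$, and the third option is omitted at leaves.
3. Let $\tau_m$ be a pruning attaining the smaller of the two root values. Put $\rho_m\leftarrow\frac{j}{j+2}\rho_m+\frac2{j+2}\delta_{\tau_m}$.

Return the final mixture with the smallest value of $\hat R+\nu\hat V+a/\nu$.

## 3 Theoretical guarantees

The first result needs no assumption on the splits or on the node values beyond Section 2.1.

**Theorem 2 (Oracle inequality for the forest).** *There is an absolute constant $A_0$ such that, for $A\ge A_0$, with probability at least $1-\delta$,*
$$
R(\hat g)\le\min_\rho\Big\{R(F_\rho)+11\sqrt{V(\rho)a(\rho)}+11a(\rho)+\frac{2V(\rho)}M\Big\}+2\zeta .
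$$

The minimum is taken after the data and the trees are drawn. Choosing open roots shows that Coppice is never much worse than the fully grown forest:
$$
R(\hat g)\le R\Big(\frac1M\sum_mf_m\Big)+C\sqrt{\frac{AL}n}+\frac2M+2\zeta. \tag{2}
$$

Our main upper bound concerns the usual regression trees.

**Theorem 3 (The rate $2/3$).** *Suppose that each split compares one feature with a threshold, and that $\hat y_{\mathbf v}$ is the mean label of the bootstrap sample in $C_{\mathbf v}$. For $A\ge A_0$, with probability at least $1-2\delta$, every mixture $\rho$ of plain prunings satisfies*
$$
R(\hat g)\le R(F_\rho)+C\bigg[\Big(\frac{k(\rho)+L}n\Big)^{2/3}+\frac{k(\rho)\log(nd)}n+\frac1{M^2}\bigg]+2\zeta,
$$
*where $C$ depends only on $A$.*

Take $\zeta=n^{-2/3}$. The remainder is then $O((k/n)^{2/3})$ whenever $L\le k\le n/\log^3(nd)$ and $M\ge(n/k)^{1/3}$. The terms in $M$ serve only to keep the computation convex, and can be removed otherwise (Remark 1).

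The mechanism is not specific to trees. Define the *calibration defect* of a function $f$ by
$$
\kappa(f)=P[(y-f)f].
$$
It vanishes if $\mathbb E[y\mid f(x)]=f(x)$, and its empirical version vanishes for any least-squares fit over a linear space.

**Proposition 1 (Convex aggregation of calibrated predictors).** *Let $g_1,\dots,g_N$ be fixed functions with values in $[-1,1]$ and convex hull $\mathcal C$.*

1. *Let $t=(\log(N/\delta)/n)^{1/3}\le1$ and suppose that $\max_j|\kappa(g_j)|\le t$. If $\hat F$ minimizes the empirical risk over $\mathcal C$, then $R((1+t)\hat F)\le\min_{\mathcal C}R+Ct^2$ with probability at least $1-\delta$.*
2. *For $n\ge C$, consider all problems with $N\le C\sqrt n$ and $\max_j|\kappa(g_j)|\le n^{-1/3}$. In the worst case, with probability at least $1/8$, every estimator exceeds $\min_{\mathcal C}R$ by $cn^{-2/3}$, and every estimator with values in $\mathcal C$ exceeds it by $cn^{-1/2}$.*

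The faster rate thus requires leaving the convex hull. This is the role of the stretch $s$ in Coppice.

## 4 Lower bounds

Both lower bounds concern *single-feature forests*, that is, RF with one feature tried per split, run on $\{\pm1\}$-valued features. Each node draws a uniformly random ordering of the features and splits on the first admissible one. It is a leaf if there is none. A feature is admissible if each child receives an `itb` sample. Node values are bootstrap means. Both theorems also hold if each child must in addition receive an `oob` sample, as WW requires.

### 4.1 The rate is optimal

**Theorem 4.** *Let $n\ge C$, $8\le k\le n/\log^3n$ and $M\ge C(n/k)^{1/3}$. For every estimator $\tilde g$, which may use the data and the forest, there is a distribution with $d\le n^3$ on which, with probability at least $1/16$,*
$$
R(\tilde g)\ge\min_{|T_1|,\dots,|T_M|\le k}R\Big(\frac1M\sum_mf_{m,T_m}\Big)+c\Big(\frac kn\Big)^{2/3}.
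$$

For fixed $\delta$ and $k\ge\log\log n$, this matches Theorem 3 up to a constant. In particular, the remainder $k/n$ of the single-tree inequality of WW does not extend to the generalization error of forests.

### 4.2 Better trees can make a worse forest

WW replaces $f_m$ by $f_m^{\rm WW}=\sum_Tp_Tf_{m,T}$, where
$$
p_T\propto\pi(T)e^{-\eta L_T},\qquad L_T=\sum_{i\in O_m}(y_i-f_{m,T}(x_i))^2 .
$$
Here $\pi$ is the law of the subtree obtained by stopping at each interior node with probability $1/2$. For labels in $[-1,1]$, Corollary 2 of Gaïffas et al. (2021) prescribes $\eta=1/8$. Let $\mathcal E(g)=\mathbb E\|g-f^*\|^2$ be the expected excess risk, where $f^*(x)=\mathbb E[y\mid x]$.

**Theorem 5.** *For $n\ge C$, there is a distribution with $d\le\sqrt n$ such that, for all $\eta\in(0,1]$ and $M\ge\sqrt n$,*
$$
\mathcal E(f_1)\ge cn^{-1/10},\qquad \mathcal E(f_1^{\rm WW})\le n^{-1/4},
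$$
$$
\mathcal E\Big(\frac1M\sum_mf_m\Big)\le n^{-2/5-c},\qquad\mathcal E\Big(\frac1M\sum_mf_m^{\rm WW}\Big)\ge\tfrac12n^{-2/5}.
$$

In this example the signal appears only at depths where a single tree is dominated by noise. Each tree is right to discard those levels, but the forest would have averaged the noise away. By (2), Coppice avoids this failure.

## 5 Conclusion

Competing with the best pruning of a large forest costs $(k/n)^{2/3}$. This rate can be reached in polynomial time from the `oob` samples of an ordinary RF. Improving the trees one at a time gives no such guarantee. The optimal rates for the log-loss, and for forests with fewer than $(n/k)^{1/3}$ trees, remain open.

## 6 Proof of Theorem 1 and construction of Algorithm 1

Expanding the squares gives
$$
\hat R=\frac1n\sum_i(\bar\omega_iy_i-u_i)^2,\qquad \hat V=\frac1n\sum_i\big(\bar\omega_i\,\mathbb E_\rho[\omega_{im}f(x_i)^2]-u_i^2\big).
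$$
We have $|u_i|\le6$, $\hat V\le36$ and $a\ge1/n$. If $\nu\le1/(9\sqrt n)$, doubling $\nu$ therefore decreases $\nu\hat V+a/\nu$. So only the $O(\log n)$ values used by the algorithm matter.

For fixed $\nu$, the objective $\hat R+\nu\hat V+a/\nu$ equals $\frac{1-\nu}n\sum_iu_i^2$ plus an affine function of $\rho$. It is convex, with curvature constant at most $2\cdot12^2=288$. After $j\ge1$ steps, the Frank–Wolfe method with step sizes $2/(j+2)$ is within $2\cdot288/(j+2)$ of the minimum (Jaggi, 2013, Theorem 1).

Each step minimizes the linearized objective. This separates over the trees into the problems
$$
\min_\tau\Big\{\sum_{i\in O_m}\psi_i(f_{m,\tau}(x_i))+\frac{A|\tau|}\nu\Big\}.
$$
A node of $\tau$ is closed, open or split, which gives the recursion for $H_{\mathbf v}$. Since $\psi_i$ is quadratic, all the required sums can be accumulated from the leaves in $O(n)$ operations per tree. The leaf values, the $u_i$ and the affine part of the objective are updated at the same cost. $\square$

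## 7 Proofs of the results from Section 3

The standard concentration inequalities used below can be found in Boucheron et al. (2013). We write $R(\rho)=R(F_\rho)$ and
$$
p(\rho)=\sqrt{V(\rho)a(\rho)}+a(\rho),\qquad a_0=\frac{AL}n\le a(\rho),\qquad\beta=\frac{1/q-1}M\le\frac2M\le\frac14 .
$$
Note that $L\ge1/2$, and that $R(\rho)+V(\rho)=\mathbb E_\rho R(f)$ is affine in $\rho$. For the midpoint $\rho\circ\rho'=(\rho+\rho')/2$ and $D=\|F_\rho-F_{\rho'}\|$,
$$
R(\rho\circ\rho')=\frac{R(\rho)+R(\rho')}2-\frac{D^2}4,\qquad V(\rho\circ\rho')=\frac{V(\rho)+V(\rho')}2+\frac{D^2}4. \tag{3}
$$

### 7.1 Out-of-bag deviations

Put $\hat P_{mm'}h=\frac1n\sum_i\omega_{im}\omega_{im'}h(x_i,y_i)$. Let $\mu_{mm'}=1$ for $m\ne m'$ and $\mu_{mm}=1/q$. Writing $F_m$ for the mean prediction under $\rho_m$, we have
$$
\hat R(\rho)=\frac1{M^2}\sum_{m,m'}\hat P_{mm'}[(y-F_m)(y-F_{m'})],\qquad\hat V(\rho)=\frac12\mathbb E_{\rho\otimes\rho}\hat P_{mm'}(f-f')^2 .
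$$
Define $\bar R$ and $\bar V$ by replacing $\hat P_{mm'}$ with $\mu_{mm'}P$, and put $X=\hat R-\bar R$. Since $\bar R(\rho)=R(\rho)+\frac\beta M\sum_mR(F_m)$, convexity of $R$ and $1\le\mu_{mm'}\le3$ give
$$
(1+\beta)R\le\bar R\le(1+\beta)R+\beta V,\qquad V\le\bar V\le3V. \tag{4}
$$

The best mixture depends on all the data, so it cannot serve as a fixed center for localization. We use instead *anchors*, each component of which depends on one tree only. Let $\lambda_0=44^2$, and let $\Lambda$ be the set of numbers $2^j\lambda_0$, $j\ge0$, that do not exceed $2(\lambda_0+4n)$. For $\lambda\in\Lambda$, let $\tau_m^\lambda$ minimize $R(f_{m,\tau})+\lambda A|\tau|/n$, with ties broken by a fixed rule. The anchor $\rho^\lambda=(\delta_{\tau_m^\lambda})_m$ minimizes the affine function $R+V+\lambda a$.

**Lemma 1.** *Let $\varepsilon=C/\sqrt A$. With probability at least $1-\delta$, for all mixtures $\rho,\rho'$ and all $\lambda,\lambda'\in\Lambda$,*
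$$
|X(\rho)-X(\rho')|\le\varepsilon\,p(\rho\circ\rho'),\qquad|\hat V(\rho)-\bar V(\rho)|\le\varepsilon\,p(\rho), \tag{5}
$$
$$
|X(\rho^\lambda)-X(\rho^{\lambda'})|\le\varepsilon\Big(\sqrt{V(\rho^\lambda\circ\rho^{\lambda'})\,a_0}+a_0\Big). \tag{6}
$$

*Proof.* Each node of a pruning has three possible states and there are two stretches. Hence $\sum_\tau3^{-|\tau|}\le2$, and so $\sum_\tau e^{-2|\tau|}\le1$.

Fix a pair $(m,m')$, possibly with $m=m'$. Consider three lists of functions $h$ with weights $c_h$:

1. $(f_{m,\tau_2}-f_{m,\tau_1})(2y-f_{m',\tau_3}-f_{m',\tau_4})$, with $c_h=2\sum_{j\le4}|\tau_j|$;
2. $\frac12(f_{m,\tau_1}-f_{m',\tau_3})^2$, with $c_h=2(|\tau_1|+|\tau_3|)$;
3. the functions of the first list indexed by $(\tau_m^\lambda,\tau_m^{\lambda'},\tau_{m'}^\lambda,\tau_{m'}^{\lambda'})$, now with $c_h=2\log|\Lambda|\le CL$.

Then $|h|\le24$ and $\sum_he^{-c_h}\le3$.

Condition on $\Pi_m,\Pi_{m'}$ and on the samples outside $O=O_m\cap O_{m'}$. This fixes the three lists, and the samples in $O$ remain i.i.d. with law $P$. Write
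$$
\hat P_{mm'}h-\mu_{mm'}Ph=\frac1{nq^2}\sum_{i\in O}\big(h(x_i,y_i)-Ph\big)+\frac{|O|-\mathbb E|O|}{nq^2}\,Ph .
$$
Bernstein's inequality and a weighted union bound control the first term. The number $|O|$ depends on at most $2n$ independent bootstrap draws, each of which changes it by at most one. So McDiarmid's inequality controls the second term. Thus, if $\xi_{mm'}$ is the least $\xi\ge0$ such that
$$
|\hat P_{mm'}h-\mu_{mm'}Ph|\le C\Big(\|h\|\sqrt{\frac{c_h+\xi}n}+\frac{c_h+\xi}n\Big)\quad\text{for all listed }h, \tag{7}
$$
then $\mathbb P(\xi_{mm'}>u)\le8e^{-u}$, and $\mathbb Ee^{\xi_{mm'}/2}\le9$. By Jensen's and Markov's inequalities, the average of $\xi_{mm'}$ over all pairs is at most $2\log(9/\delta)\le CL$ with probability at least $1-\delta$. We work on this event, which does not depend on any mixture.

Draw $m,m'$ uniformly and independently. Then draw $\tau_1\sim\rho_m$, $\tau_2\sim\rho'_m$, $\tau_3\sim\rho_{m'}$ and $\tau_4\sim\rho'_{m'}$ independently. By the formula for a difference of squares, $X(\rho)-X(\rho')$ is the mean of $\hat P_{mm'}h-\mu_{mm'}Ph$ for the corresponding $h$ in the first list. The mean of $c_h$ is $8k(\rho\circ\rho')$. Since $\|h\|\le6\|f_{m,\tau_1}-f_{m,\tau_2}\|$, the mean of $\|h\|^2$ is at most $144V(\rho\circ\rho')$. Averaging (7) with the Cauchy–Schwarz inequality gives the first bound in (5). The third list gives (6) in the same way. In the second list, $\|h\|^2\le8Ph$ and $Ph$ has mean $V(\rho)$, which gives the second bound in (5). $\square$

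### 7.2 Proof of Theorem 2

We work on the event of Lemma 1, with $A$ large enough that $\varepsilon\le1/6$. The minimum of $\nu V+a/\nu$ over dyadic $\nu\le1$ lies between $2p/3$ and $3p$. So (4) and (5) give
$$
p/2\le\mathrm{pen}\le10p. \tag{8}
$$
Let $\rho^*$ minimize $\Phi=R+11p+\beta V$, with minimum $\Phi^*$, and put $\Delta(\rho)=(R(\rho)-\Phi^*)_+$. We must show that $\Delta(\hat\rho)\le2\zeta$. For any mixtures $\rho,\tilde\rho$, the inequality $\Phi^*\le\Phi(\tilde\rho)$ gives
$$
R(\rho)-R(\tilde\rho)\le\Delta(\rho)+11p(\tilde\rho)+V(\tilde\rho)/4. \tag{9}
$$

The first bound in (5) does not suffice, because $p(\rho\circ\rho')$ multiplies the variance of one mixture by the size of the other. The next two steps remove this product. Below, $R,V,a,p,\Delta$ refer to $\rho$, and decorated letters refer to the mixture with the same decoration.

**Comparing a mixture with its anchor.** Since $V/a\le4n$, we can choose $\lambda\in\Lambda$ with $\lambda_0+V/a\le\lambda\le2(\lambda_0+V/a)$. Put $\tilde\rho=\rho\circ\rho^\lambda$ and $S=\tilde V+\lambda\tilde a$. Then
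$$
\tilde p\le\frac S{2\sqrt\lambda}+\frac S\lambda\le\frac S{\sqrt\lambda}\le\frac S{44}.
$$
The anchor minimizes the affine function $R+V+\lambda a$, so $\tilde R+S\le R+V+\lambda a$. With (9), this gives $S\le V+\lambda a+\Delta+S/2$. Therefore
$$
\tilde p\le\frac{2(V+\lambda a+\Delta)}{\sqrt\lambda}\le C(p+\Delta). \tag{10}
$$

**Comparing two anchors.** Let $\rho'$ be a second mixture, with anchor $\rho^{\lambda'}$ and midpoint $\tilde\rho'$. Put $D=\|F_\rho-F_{\rho'}\|$ and $\rho''=\rho\circ\rho'$. By (3) and (9),
$$
\frac{D^2}4\le\frac{\Delta+\Delta'}2+11p''+\frac{V''}4\le\frac{\Delta+\Delta'}2+\frac{V''}2+Ca''.
$$
Substituting $V''=(V+V')/2+D^2/4$ yields $D^2\le C(\Delta+\Delta'+V+V'+a+a')$. Since $a_0\le\min(a,a')$,
$$
D\sqrt{a_0}\le C(p+p'+\Delta+\Delta'). \tag{11}
$$
Next, (3) gives $\mathbb E_{\rho^\lambda}\|f-F_\rho\|^2\le4\tilde V$, and similarly for $\rho'$. Hence $V(\rho^\lambda\circ\rho^{\lambda'})\le C(\tilde V+\tilde V'+D^2)$. Now pass from $\rho$ to $\rho^\lambda$ by (5), from $\rho^\lambda$ to $\rho^{\lambda'}$ by (6), and from $\rho^{\lambda'}$ to $\rho'$ by (5):
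$$
|X(\rho)-X(\rho')|\le C\varepsilon\big(\tilde p+\tilde p'+D\sqrt{a_0}\big).
$$
None of the constants depends on $A$. So by (10) and (11), for $A\ge A_0$,
$$
|X(\rho)-X(\rho')|\le\tfrac12(p+p'+\Delta+\Delta'). \tag{12}
$$

**Conclusion.** Apply (12) to $\hat\rho$ and $\rho^*$, noting that $\Delta(\rho^*)=0$. With (1), (4) and (8), the terms in $p(\hat\rho)$ cancel, and we obtain
$$
(1+\beta)\big(R(\hat\rho)-R(\rho^*)\big)\le\beta V(\rho^*)+11p(\rho^*)+\zeta+\tfrac12\Delta(\hat\rho).
$$
The right-hand side is nonnegative, so the factor $1+\beta$ can be dropped. Thus $R(\hat\rho)-\Phi^*\le\zeta+\Delta(\hat\rho)/2$, and $\Delta(\hat\rho)\le2\zeta$. $\square$

**Remark 1.** Divide the term $(m,m')$ of $\hat R$ by $\mu_{mm'}$. Then $\bar R=R$, and the same proof applies with $\beta=0$, for every $M\ge1$. The terms in $M$ disappear from Theorems 2 and 3, but the criterion need no longer be convex.

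### 7.3 Proof of Theorem 3

Let $f$ be a random function with values in $[-1,1]$, mean $F$ and variance $V$. Let $\bar\kappa$ be the mean of $\kappa(f)$. Since $P(yf)=\|f\|^2+\kappa(f)$, we have $P[(y-F)F]=V+\bar\kappa$. Therefore, for $t\ge0$,
$$
R((1+t)F)\le R(F)-2tV+2t|\bar\kappa|+t^2. \tag{13}
$$

**Lemma 2.** *Under the assumptions of Theorem 3, with probability at least $1-\delta$, every mixture $\rho$ of plain prunings satisfies $|\mathbb E_\rho\kappa(f)|^2\le C(k(\rho)\log(nd)+L)/n$.*

*Proof.* Let $P_n$ be the empirical measure and $P_m^*$ that of the $m$-th bootstrap sample. Leaf values are bootstrap means, so $P_m^*[(y-f)f]=0$ for $f=f_{m,T}$.

Let $\mathcal H_k$ be the class of functions $(y-f)f$, where $f$ is any tree with threshold splits, at most $k$ nodes and values in $[-1,1]$. On $n$ given points there are at most $d(n+1)$ distinct splits. Rounding the values to multiples of $1/n$ therefore gives a $(3/n)$-cover of $\mathcal H_k$ on these points with at most $(Cnd)^k$ elements. So its Rademacher complexity is at most $C\sqrt{k\log(nd)/n}$.

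Apply symmetrization and McDiarmid's inequality to $P-P_n$, and then to $P_n-P_m^*$ given the data. After a union bound over $k$, there is a variable $\xi_m\ge0$ with $\mathbb P(\xi_m>u)\le Ce^{-u}$ such that
$$
|\kappa(f_{m,T})|^2\le C\,\frac{|T|\log(nd)+\xi_m}n\quad\text{for all }T.
$$
As in Lemma 1, the average of the $\xi_m$ is at most $CL$ with probability at least $1-\delta$. Jensen's inequality concludes. $\square$

Now fix a mixture $\rho$ of plain prunings, and write $V=V(\rho)\le1$ and $a=a(\rho)$. Let $\rho'$ draw a pruning from $\rho$ and, independently, set its stretch to $2$ with probability $t=V$. Then $F_{\rho'}=(1+t)F_\rho$, $a(\rho')=a$ and
$$
V(\rho')=(1+3t)V+t(1-t)\|F_\rho\|^2\le5V .
$$
Theorem 2 applied to $\rho'$, together with (13), gives
$$
R(\hat g)\le R(F_\rho)-V^2+2V|\bar\kappa|+11\sqrt{5Va}+\frac{10V}M+11a+2\zeta .
$$
By Young's inequality, the three terms following $-V^2$ add up to at most $V^2+C(\bar\kappa^2+a^{2/3}+M^{-2})$. If $k(\rho)+L\le n$, Lemma 2 now gives the theorem. Otherwise it is trivial, since $R(\hat g)\le9$. $\square$

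### 7.4 Proof of Proposition 1, part 1

Let $F^*$ minimize $R$ over $\mathcal C$. Write $\hat F=\sum_jw_jg_j$, let $V$ be the variance of this combination, and put $E=R(\hat F)-R(F^*)$. Convexity of $\mathcal C$ gives $\|\hat F-F^*\|^2\le E$.

With $h_{jl}=(g_j-F^*)(g_l+F^*-2y)$, the definition of $\hat F$ gives $E\le\sum_{j,l}w_jw_l(P-P_n)h_{jl}$. Also $\|h_{jl}\|\le4\|g_j-F^*\|$. By Bernstein's inequality for these $N^2$ functions, with probability at least $1-\delta$,
$$
E\le C\sqrt{(V+E)t^3}+Ct^3 .
$$
Hence $E\le C\sqrt{Vt^3}+Ct^3\le2tV+Ct^2$, and (13) concludes. $\square$

Part 2 is proved in Section 8.2.

## 8 Proofs of the results from Section 4

All examples have the form $y=f^*(x)+e$ with $|f^*|\le1/2$. The noise $e$ is independent of $x$, with density $2\cos^2(\pi u)$ on $[-\frac12,\frac12]$. We use the following form of Assouad's lemma.

**Lemma 3.** *There is $c_0>0$ with the following property. Let $f^*_\sigma=\varphi_0+\sum_{l\le K}\sigma_l\varphi_l$ for $\sigma\in\{\pm1\}^K$, where $\varphi_1,\dots,\varphi_K$ are orthogonal with common squared norm $v\le c_0/n$. For every estimator $\tilde g$, there is $\sigma$ such that $\mathbb P_\sigma(\|\tilde g-f^*_\sigma\|^2\ge Kv/8)\ge1/8$.*

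*Proof.* The square root of the noise density is Lipschitz and compactly supported. So flipping one sign changes the law of the sample by at most $Cnv$ in squared Hellinger distance, and by at most $1/2$ in total variation if $c_0$ is small. For uniform $\sigma$, the sign of $\langle\tilde g-\varphi_0,\varphi_l\rangle$ therefore differs from $\sigma_l$ with probability at least $1/4$. For some $\sigma$, the fraction $H$ of wrong signs has mean at least $1/4$, so that $\mathbb P_\sigma(H\ge1/8)\ge1/8$. Bessel's inequality gives $\|\tilde g-f^*_\sigma\|^2\ge KvH$. $\square$

**Ideal trees.** The *ideal tree* uses the same orderings as the real one, but splits on the first feature that is not almost surely constant on the cell. It is independent of the data and of the bootstrap. Call a cell of probability $\mu$ *populated* if it holds at least $n\mu/8$ distinct `itb` samples and at least $n\mu/8$ `oob` samples.

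With probability at least $1-Ce^{-cn}$, there are at least $n/4$ indices of each kind. So by Chernoff's bound, a given cell fails to be populated with probability at most $Ce^{-cn\mu}$. If all ideal cells down to some depth are populated, induction shows that the two trees agree down to that depth.

### 8.1 Proof of Theorem 4

**The distributions.** Let $w$ be the largest integer with $2^{w+3}\le k$, and put $n'=n2^{-w}\in[8n/k,16n/k]$. Let $J$ be the least even integer with $J\ge n'^{1/3}$. Let $r=\alpha n'^{-1/3}$, where $\alpha\le\min(c_0,1)$ is a small constant.

Draw a block label $U$ uniformly from $\{\pm1\}^w$. Independently, draw $z\in\{\pm1\}^J$ as follows. With probability $1-r$, all coordinates equal one uniform sign. With probability $r$ (the *rare case*), they are independent uniform signs. The features are $z_1,\dots,z_J$ and $n^2$ copies of each coordinate of $U$, so $d\le n^3$.

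For signs satisfying $\sigma_{u,2l}=-\sigma_{u,2l-1}$, put
$$
f^*_\sigma(x)=\frac1{2J}\sum_{j\le J}(1+\gamma\sigma_{U,j})z_j,\qquad\gamma=\frac J{4(J-1)}\in\Big[\frac14,\frac12\Big].
$$
The $K=2^wJ/2$ functions $\frac\gamma{2J}\mathbf 1_{U=u}(z_{2l-1}-z_{2l})$ are orthogonal, with squared norm $v=\gamma^2r2^{-w}/(2J^2)\le\alpha/n$. Moreover $Kv\ge r/(64J)$. By Lemma 3, for some $\sigma$,
$$
\mathbb P\big(\|\tilde g-f^*_\sigma\|^2\ge c\alpha n'^{-2/3}\big)\ge1/8. \tag{14}
$$
Fix this $\sigma$. We construct a pruned forest with much smaller error.

**The oracle pruning.** Let $B_m$ be the event that the first $w$ levels of the $m$-th ideal tree split only on copies of coordinates of $U$. It fails with probability at most $2^wJ/n^2\le1/n$. On $B_m$, the cells at depth $w$ are the blocks. The path of any $x$ then meets two features $z_j,z_{j'}$, where $(j,j')$ is a uniform ordered pair of distinct indices.

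The oracle keeps the first $w+1$ levels. It keeps the split on $z_{j'}$ exactly when $\sigma_{U,j}=-1$ and $\sigma_{U,j'}=1$, and it keeps nothing deeper. This subtree has at most $2^{w+2}$ leaves and at most $k$ nodes. Define
$$
G_m(x)=\frac{z_j}2+\mathbf 1_{\{\sigma_{U,j}=-1,\ \sigma_{U,j'}=1\}}\,\frac{z_{j'}-z_j}4
$$
on $B_m$, and $G_m=f^*_\sigma$ otherwise. Averaging over $(j,j')$ gives
$$
\mathbb EG_m(x)=\frac1{2J}\sum_jz_j+\frac{J/2}{4J(J-1)}\sum_j\sigma_{U,j}z_j=f^*_\sigma(x).
$$
The $G_m$ are i.i.d. They differ from $f^*_\sigma$ only in the rare case, and then by at most $1$. Hence
$$
\mathbb E\Big\|\frac1M\sum_mG_m-f^*_\sigma\Big\|^2\le\frac rM. \tag{15}
$$

**The pruned trees are close to $G_m$.** On $B_m$, every ideal cell down to depth $w+2$ has probability $\mu\ge r2^{-w}/4$, so $n\mu\ge\alpha\log^2n$. For large $n$, the real tree thus contains the oracle subtree with probability at least $1-2/n$. Let $T_m$ be this subtree in that case, and the root otherwise.

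The function $G_m$ is constant on each oracle leaf. On a leaf defined by $z_j=-z_{j'}$, it is zero and the mean of $y$ is at most $1/J$ in absolute value. These leaves have total probability at most $r$. On any other leaf, the rare case has conditional probability at most $r$, so the mean of $y$ is within $r$ of $G_m$. The tree of true leaf means is thus within squared distance $r^2+r/J^2\le r^2+1/n'$ of $G_m$.

Next consider a fixed cell with probability $\mu$, true mean $\bar y$ and bootstrap mean $\hat y$. Any function $h$ satisfies $\mathrm{Var}(P_m^*h)\le2\|h\|^2/n$. So the bootstrap mass of the cell is below $\mu/2$ with probability at most $8/(n\mu)$. Otherwise $|\hat y-\bar y|\le2|P_m^*[(y-\bar y)\mathbf 1_{\rm cell}]|/\mu$. The two cases together contribute at most $C/n$ to $\mathbb E[\mu(\hat y-\bar y)^2]$. Summing over the leaves gives $\mathbb E\|f_{m,T_m}-G_m\|^2\le C(r^2+1/n')$.

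With (15), for $M\ge n'^{1/3}/\alpha$ and $n'\ge\alpha^{-6}$,
$$
\mathbb E\Big\|\frac1M\sum_mf_{m,T_m}-f^*_\sigma\Big\|^2\le C\Big(r^2+\frac1{n'}+\frac rM\Big)\le C\alpha^2n'^{-2/3}.
$$
By Markov's inequality, this squared error is at most $16C\alpha^2n'^{-2/3}$ with probability at least $15/16$. For a small enough constant $\alpha$, that is at most half the bound in (14). Since $R(g)-R(f^*_\sigma)=\|g-f^*_\sigma\|^2$, the theorem follows. $\square$

### 8.2 Proof of Proposition 1, part 2

Take $w=0$ above and $g_j=z_j/2$. Then $f^*_\sigma\in\mathcal C$ and $|\kappa(g_j)|\le r\le n^{-1/3}$. So (14) gives the first claim.

For the second, let $x$ be uniform on $\{\pm1\}^N$, where $N$ is the least even integer above $\sqrt{n/c_0}$. With $\sigma_{2l}=-\sigma_{2l-1}$, put
$$
g_j=\frac{1+x_j}8,\qquad f^*_\sigma=\frac14+\frac1{8N}\sum_j(1+\sigma_j)x_j .
$$
Then $\kappa(g_j)=(1+\sigma_j)/(64N)$. Every $F\in\mathcal C$ has mean $1/8$, and $f^*_\sigma-1/8\in\mathcal C$. Hence $R(F)-\min_{\mathcal C}R=\|F+1/8-f^*_\sigma\|^2$. Apply Lemma 3 with $K=N/2$ and $v=1/(32N^2)$. $\square$

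### 8.3 Proof of Theorem 5

**The distribution.** Put $\ell=\log_2n$, $\theta=n^{-1/5}$ and
$$
w=\lfloor0.4\ell\rfloor,\qquad t_0=\lfloor0.65\ell\rfloor,\qquad t_1=\lfloor0.9\ell\rfloor .
$$
Let $U$ be uniform on $\mathbb F_2^w$. The features are the $2^w-1$ nontrivial characters of $U$, together with $2^w$ independent uniform signs called *idle* features. Let $f^*=\theta\chi(U)$ for one fixed nontrivial character $\chi$. On any cell, each feature is either constant or balanced. In particular, a cell at depth $t$ has probability $2^{-t}$.

Follow a point $x$ down the ideal tree to depth $t_1$. If $j<w$ characters have been used, then $2^w-2^j$ characters are nonconstant. The next split is on a character with probability between $1/3$ and $0.51$, and at least $0.49$ when $j\le w-6$. By Hoeffding's inequality, the following hold with probability at least $1-n^{-c}$:

- At most $0.35\ell$ characters are used by depth $t_0$.
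- At least $w-5$ are used by depth $0.85\ell$, and $w$ are used by depth $t_1$. So $U$ is constant on the cell at depth $t_1$.

By symmetry, the span of $j$ used characters contains $\chi$ with probability $(2^j-1)/(2^w-1)$. Let $\varpi$ be the total probability of the ideal cells at depth $t_0$ on which $\chi$ is constant. The first item gives $\mathbb E\varpi\le n^{-c}$.

Let $\mathcal G$ be the event that every ideal cell $\mathbf v$ down to depth $t_1$ is populated and satisfies
$$
P(C_{\mathbf v})\,\hat y_{\mathbf v}^2\le2P(C_{\mathbf v})\,\theta^2+C\ell^2/n. \tag{16}
$$
These cells have probability at least $n^{-0.9}$. All bootstrap multiplicities are at most $\ell$, except with probability at most $n/\lfloor\ell\rfloor!$. Hoeffding's inequality for the weighted mean of the noise in each cell then gives $\mathbb P(\mathcal G)\ge1-1/n$.

**The fully grown tree and forest.** For an independent test point $x$, write $f_m(x)=\sum_iW_{im}y_i$. The weights are nonnegative, sum to one and are independent of the noise. On $\mathcal G$ they are supported in the ideal cell of $x$ at depth $t_1$. By Markov's inequality, this cell holds at most $4n^{0.1}$ samples with probability at least $1/2$. Hence
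$$
\mathcal E(f_1)\ge\mathrm{Var}(e)\,\mathbb E\sum_iW_{i1}^2\ge cn^{-1/10}.
$$
For the forest, expand the square over pairs of trees and separate bias from noise:
$$
\mathcal E\Big(\frac1M\sum_mf_m\Big)\le\frac4M+\mathbb E\Big(\sum_iW_{i1}\big(f^*(x_i)-f^*(x)\big)\Big)^2+\mathbb E\sum_iW_{i1}W_{i2}.
$$
The second term is at most $4\theta^2n^{-c}$, because the sum vanishes when $U$ is constant on the leaf.

For the third term, note that with probability at least $1-1/n$, every $x_i$ agrees with $x$ on at most $51\%$ of the idle features. By depth $t_1$, the path of $x$ in the second ideal tree uses at least $t_1-w$ idle features, drawn uniformly without replacement. Given the samples and the first tree, each $x_i$ therefore stays with $x$ with probability at most $0.51^{t_1-w}\le Cn^{-0.48}$. Since $\sum_iW_{i1}=1$, the third term is at most $Cn^{-0.48}+2/n$. This proves the bound $n^{-2/5-c}$.

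**WW keeps few nodes.** Consider one tree and write $f_T=f_{1,T}$. Let $\mathbb E_p$ denote the average over $T\sim p$, let $\mathrm{KL}$ be the divergence of $p$ from $\pi$, and put $L_*=\sum_{i\in O_1}e_i^2$.

Condition on everything except the `oob` noise. Hoeffding's lemma gives $\mathbb Ee^{-2\eta(L_T-L_*)}\le1$ for every $T$ and $\eta\le1$. So, by the Donsker–Varadhan inequality,
$$
\eta\,\mathbb E\,\mathbb E_p(L_T-L_*)\ge-\tfrac12\mathbb E\,\mathrm{KL}.
$$
On the other hand, $p$ minimizes $\eta\,\mathbb E_pL_T+\mathrm{KL}$. Comparing with the root, whose prior weight is at least $1/2$, we get
$$
\mathbb E\,\mathrm{KL}\le2\eta\,\mathbb E(L_{\rm root}-L_*)+2\log2\le Cn\theta^2 .
$$

Let $Z_t$ be the number of nodes of $T$ at depth $t\le\ell$. Under $\pi$, it is dominated by generation $t$ of a critical binary branching process. Let $1+b_t$ be the generating function of that generation, evaluated at $1+1/\ell$. Then $b_0=1/\ell$ and $b_{t+1}=b_t+b_t^2/2$. Hence $1/b_{t+1}\ge1/b_t-1/2$, and $b_t\le2/\ell\le1$. Thus $\mathbb E_\pi(1+1/\ell)^{Z_t}\le2$, and a second use of the Donsker–Varadhan inequality gives
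$$
\mathbb E\,\mathbb E_pZ_t\le2\ell(\mathbb E\,\mathrm{KL}+1)\le C\ell n^{3/5}. \tag{17}
$$

**The WW tree and forest.** Write $f_T=f_T'+f_T''$, where $f'_T$ is the restriction to the leaves of depth less than $t_1$. The support of $f''_T$ has probability $2^{-t_1}Z_{t_1}$, and $|f_T''|\le1$. By (16) and (17),
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\mathbb E_p\|f_T'\|^2\big]\le C\ell^4\theta^2,\qquad\mathbb E\,\mathbb E_pP|f_T''|\le C\ell n^{-3/10}. \tag{18}
$$
With Jensen's inequality, this gives $\mathcal E(f_1^{\rm WW})\le n^{-1/4}$ for large $n$.

A leaf on which $\chi$ is balanced contributes nothing to $\langle f_T,f^*\rangle$. On $\mathcal G$, the other leaves have total probability at most $\varpi+2^{-t_0}Z_{t_0}$, whose expectation is at most $n^{-c}$ by (17). By (18) and the Cauchy–Schwarz inequality,
$$
\mathbb E\langle f_1^{\rm WW},f^*\rangle\le C\ell^2\theta^2n^{-c/2}+C\theta\ell n^{-3/10}+\frac1n\le\frac{\theta^2}4
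$$
for large $n$. This bound is linear in the tree, so it passes to the forest:
$$
\mathcal E\Big(\frac1M\sum_mf_m^{\rm WW}\Big)\ge\|f^*\|^2-2\,\mathbb E\langle f_1^{\rm WW},f^*\rangle\ge\frac{\theta^2}2 .\qquad\square
$$
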